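# What a Time-Consistent Portfolio Reveals about Rank-Dependent CRRA Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the preferences of a rank-dependent investor can be recovered from her deterministic strict equilibrium strategy. The market has known constant coefficients, the utility is CRRA with exponent $\gamma$, and the probability weighting function satisfies a standard regularity and growth condition.

For time-invariant weighting, a non-constant equilibrium, observed on any time interval, confines $\gamma$ to the positive integer multiples of a single number. Infinitely many multiples fit the observation, each with exactly one weighting function. Only finitely many of these weighting functions are inverse-S shaped. The non-empty sets of negative exponents that arise under this shape restriction are exactly the finite sets with rational ratios. For bounded exponents, the restriction on $\gamma$ survives small observation errors.

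For time-dependent weighting, one equilibrium can be consistent with every $\gamma<0$. If $\gamma<0$ and the weighting is continuous in time and first-order risk averse, infinitely many equilibria again confine $\gamma$ to a discrete set, unless the weighting function is of probit form at every date.

## 1 Introduction

The rank-dependent utility (RDU) of Quiggin (1982) describes attitudes to risk by two objects, a utility function and a probability weighting function. Either one can make an investor hold less stock. It is therefore not clear whether her portfolio tells the two apart.

Probability weighting also makes dynamic choice time-inconsistent. Hu, Jin and Zhou (2021) find intra-personal equilibria, in the tradition of Strotz (1955), for an RDU investor in a complete market. Liang, Xia and Yuan (2023) treat general law-dependent preferences. Our starting point is Wei, Xia and Zhao (2024), hereafter WXZ. They characterize the deterministic strict equilibrium strategies (DSESes) of an agent with utility $x^\gamma/\gamma$ and weighting function $w$. A non-zero DSES is the log-optimal portfolio multiplied by a function $m(t)$, which we call the *glide path*. It is computed from an ODE involving a Laplace transform $h$ attached to $w$. WXZ point out that their ODE, unlike that of Hu, Jin and Zhou, contains the utility function. So $\gamma$ and $w$ enter one observable curve together, and we ask how far that curve determines them.

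Recovering preferences from portfolios is a classical problem under expected utility; see Black (1988), He and Huang (1994), Dybvig and Rogers (1997), and Cox, Hobson and Obłój (2014). Cao, Wu and Xu (2024) recover discounting as well as utility. Angoshtari and Duan (2024) solve an inverse problem under RDU in which the weighting function is given. For a pre-committed investor, Bernard, Chen and Vanduffel (2015) show that the optimal payoff of any increasing law-invariant preference is also optimal for some generalized concave expected utility. One such payoff therefore cannot reveal probability weighting when the utility is unrestricted. We know of no earlier work on recovering utility and weighting jointly from an intra-personal equilibrium.

Section 3 treats time-invariant weighting. As WXZ show, an agent with a non-zero DSES then necessarily has $h'(0)=0$. Under Assumption 2.1 we obtain the following results.

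- A constant glide path determines only the sign of $\gamma$. A non-constant one confines $\gamma$ to $\{\gamma_*,2\gamma_*,\dots\}$, where $\gamma_*$ is given by the residues of a meromorphic function built from $m$. For non-constant $m$, each exponent that fits comes with exactly one $w$, and infinitely many exponents fit (Theorem 3.3).
- If $m$ is non-constant and $w$ is required to be inverse-S shaped, only finitely many exponents remain. For $\gamma<0$, finiteness and rational ratios are the only restrictions on this set (Theorem 3.8). For instance, some glide path is the equilibrium of an inverse-S agent exactly when $-\gamma$ is a prime below $100$.
- Agents with bounded exponents whose equilibria approach a non-constant glide path have exponents that approach $\{\gamma_*,2\gamma_*,\dots\}$. No uniform bound on their weighting functions is needed (Theorem 3.10).
- A continuous function from $[0,T]$ to $(0,1)$ is an $L^2$-limit of glide paths exactly when it satisfies one inequality, which limits how fast it may fall (Theorem 3.11).

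Section 4 treats time-dependent weighting, where the restriction $h'(0)=0$ is absent and WXZ find a continuum of equilibria. One equilibrium may then fit every $\gamma<0$. For $\gamma<0$ and under Assumption 4.2, however, an agent who shares infinitely many equilibria with another shares all of them. Their exponents then have a rational ratio, unless the weighting is of probit form at every date (Theorem 4.4).

The identification argument uses two classical ideas. Powers of a Laplace transform underlie the exponential dispersion models of Jørgensen (1987), and complex zeros obstruct the existence of convolution roots (Lukacs, 1970, Chapter 8). The inverse-S classification needs a separate construction. We perturb a Cauchy law whose sample means all lie on the boundary of the shape restriction.

Section 2 fixes the model, and Section 5 contains closing comments. Appendix A collects facts on Laplace transforms, and Appendix B carries out the construction.

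## 2 Problem Formulation

### 2.1 Financial Market and Trading Strategies

The horizon is $T>0$. There is a bond with constant rate $r$, and there are $n$ stocks driven by a $d$-dimensional Brownian motion $W$, with $n\le d$. The excess returns $\mu\in\mathbb R^n\setminus\{0\}$ and the volatility matrix $\sigma$ are constant, and $\sigma\sigma^\top$ is positive definite. The observer knows all these parameters. Put
$$\pi^\circ=(\sigma\sigma^\top)^{-1}\mu,\qquad \theta=\sqrt{\mu^\top\pi^\circ}>0 .$$

Let $\mathcal D$ be the set of deterministic, right-continuous, square-integrable functions $\pi:[0,T)\to\mathbb R^n$. Investing the proportions $\pi$ in the stocks gives the wealth equation
$$dX^\pi/X^\pi=(r+\pi^\top\mu)\,dt+\pi^\top\sigma\,dW .$$
The *remaining volatility* of $\pi\in\mathcal D$ is
$$v(t)=\Big(\int_t^T|\sigma^\top\pi(s)|^2ds\Big)^{1/2}.$$
We write $\mathbb N=\{1,2,\dots\}$, and $\Phi$ and $\phi$ for the standard normal distribution function and density.

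### 2.2 Rank-Dependent Utility and Strict Equilibria

The utility function is $U(x)=x^\gamma/\gamma$ if $\gamma\ne0$, and $U(x)=\log x$ if $\gamma=0$. As in WXZ, every weighting function is subject to the following condition.

**Assumption 2.1.** The function $w$ is an increasing homeomorphism of $[0,1]$ and is continuously differentiable on $(0,1)$. For some $C>0$ and $\alpha\in(-1,0)$,
$$w'(p)\le C\,[p^\alpha+(1-p)^\alpha],\qquad p\in(0,1).$$

An *agent* is a pair $(\gamma,w)$. Her objective at time $t$ is
$$J(t;\pi)=\int_0^1U\big(Q^t(p)\big)\,w'(1-p)\,dp ,$$
where $Q^t$ is the conditional quantile function of $X^\pi(T)$ at time $t$. A *time-dependent agent* uses $w(t,\cdot)$ at time $t$, where $w$ is jointly measurable and each $w(t,\cdot)$ satisfies Assumption 2.1.

**Definition 2.2.** A strategy $\pi\in\mathcal D$ is a DSES if, for all $t\in[0,T)$ and $\kappa\in\mathbb R^n\setminus\{0\}$,
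$$\limsup_{\varepsilon\downarrow0}\frac{J(t;\pi+\kappa\mathbf 1_{[t,t+\varepsilon)})-J(t;\pi)}{\varepsilon}<0 .$$

WXZ also allow $\kappa$ to be random and known at time $t$. Such a $\kappa$ acts as a constant under the conditional law.

Let $Z$ be a random variable with distribution function $w\circ\Phi$, and put
$$h(z)=\mathbb E\,e^{zZ}=\int_{\mathbb R}e^{zx}w'(\Phi(x))\phi(x)\,dx .$$
On the real line this is the function $h$ of WXZ. By Lemma A.1, it is entire and of order at most $2$. Define, for $y\in\mathbb R$,
$$K(y)=\begin{cases}-\gamma^{-1}\log h(-\gamma y),&\gamma\neq0,\\ h'(0)\,y,&\gamma=0,\end{cases}
\qquad\text{so that}\qquad K'(y)=\frac{h'(-\gamma y)}{h(-\gamma y)} .\tag{2.1}$$
The function $K$ is real-analytic and $K(0)=0$. Since $(\log h)''>0$ on $\mathbb R$, the function $K''$ has the sign of $-\gamma$. For a time-dependent agent we write $h(t,z)$ and $K_t$.

In this notation, the results that we take from WXZ read as follows.

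**Proposition 2.3** (WXZ, Propositions 3.1, 3.2, 4.2, 4.3 and Theorem 3.4).

**(i)** A strategy $\pi\in\mathcal D$ is a DSES of a possibly time-dependent agent if and only if the following holds at every $t\in[0,T)$. If $v(t)=0$, then $K_t'(0)>0$. If $v(t)>0$, then $v(t)+K_t'(v(t))>0$ and
$$\pi(t)=m(t)\pi^\circ,\qquad m(t)=\frac{v(t)}{v(t)+K_t'(v(t))}.\tag{2.2}$$

**(ii)** A time-invariant agent has at most one DSES. If she has a non-zero DSES, then $h'(0)=0$. Conversely, she has a non-zero DSES if $h'(0)=0$ and $\inf_{y>0}\,(1+K'(y)/y)>0$. When $\gamma\le0$, the second condition follows from the first.

## 3 Time-Invariant Probability Weighting Functions

### 3.1 The Identified Set

**Definition 3.1.** If $m\pi^\circ$ is a non-zero DSES of $(\gamma,w)$, we call $m$ the *glide path* of $(\gamma,w)$. The *identified set* $\Gamma(m)$ is the set of exponents of all agents with glide path $m$.

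Let $m$ be the glide path of $(\gamma,w)$. Proposition 2.3 gives $K'(0)=0$, and hence $v>0$ and $m>0$ on $[0,T)$. For $y>0$, both $K(y)$ and $K'(y)$ have the sign of $-\gamma$. So $m-1$ has the sign of $\gamma$.

By (2.2), $m$ is continuous. Since $(v^2)'=-\theta^2m^2$,
$$v'=-\frac{\theta^2m^2}{2v}=-\frac{\theta^2v}{2\,(v+K'(v))^2},\qquad K'(v)=v\Big(\frac1m-1\Big).\tag{3.1}$$
Multiplying the two identities and integrating, we get
$$K(v(t))=\frac{\theta^2}{2}\int_t^Tm(1-m)\,ds,\qquad v(t)=\theta\Big(\int_t^Tm^2\,ds\Big)^{1/2}.\tag{3.2}$$

The next proposition says that a glide path carries the same information as $K$.

**Proposition 3.2.** Let $m$ be the glide path of $(\gamma,w)$, and let $(\tilde\gamma,\tilde w)$ be another agent. The following are equivalent:

**(a)** $\tilde K=K$ on $\mathbb R$;

**(b)** $m$ is the glide path of $(\tilde\gamma,\tilde w)$;

**(c)** $(\tilde\gamma,\tilde w)$ has a DSES that equals $m\pi^\circ$ on an interval of positive length.

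*Proof.* Proposition 2.3(i) involves the agent only through $K$, so (a) implies (b). Clearly (b) implies (c).

Under (c), the second agent has a glide path $\tilde m$. The ODE in (3.1) has a real-analytic right-hand side on $\{y>0:y+K'(y)>0\}$. Hence $v$ and $m$ are real-analytic on $(0,T)$, and the same holds for $\tilde m$. Thus $\tilde m=m$ on $(0,T)$. By (3.2), $\tilde K=K$ on $(0,v(0))$, and (a) follows by analyticity. ∎

We need two families of weighting functions. For $\lambda>0$, let
$$w_\lambda(p)=\Phi\big(\Phi^{-1}(p)/\lambda\big),$$
which corresponds to $Z\sim N(0,\lambda^2)$. For any $w$ and $k\in\mathbb N$, let
$$w^{[k]}(p)=\mathbb P\Big(\frac{Z_1+\dots+Z_k}{k}\le\Phi^{-1}(p)\Big),$$
where $Z_1,\dots,Z_k$ are independent copies of $Z$. By Lemma A.1, both families satisfy Assumption 2.1.

**Theorem 3.3.** Let $m$ be the glide path of $(\gamma,w)$.

**(i)** If $m\equiv1$, the agents with glide path $m$ are the pairs $(0,\tilde w)$ with $\tilde h'(0)=0$.

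**(ii)** If $m$ is a constant other than $1$, then $\Gamma(m)$ is the open half-line of numbers with the sign of $m-1$. The only agent with exponent $a\in\Gamma(m)$ and glide path $m$ is $(a,w_\lambda)$, where $\lambda^2=(1-1/m)/a$.

**(iii)** Suppose that $m$ is not constant. Then $\gamma\neq0$ and $h$ has complex zeros. Let $q$ be the greatest common divisor of their multiplicities. The number $\gamma_*=\gamma/q$ depends only on $m$, the set $\Gamma(m)$ is closed under addition, and
$$\gamma\mathbb N\subseteq\Gamma(m)\subseteq\gamma_*\mathbb N .$$
For each $a\in\Gamma(m)$, exactly one agent has exponent $a$ and glide path $m$. For $a=k\gamma$ with $k\in\mathbb N$, this agent is $(k\gamma,w^{[k]})$.

**(iv)** If $\gamma\ne0$ and $h$ has a simple zero, then $m$ is not constant, and the agents with glide path $m$ are exactly $(k\gamma,w^{[k]})$, $k\in\mathbb N$.

*Proof.* We first record a criterion. Let $\mathcal P$ be the class of densities defined in Appendix A. By Proposition 3.2, an agent $(a,\tilde w)$ with $a\ne0$ has glide path $m$ if and only if
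$$\mathbb E\,e^{y(-a\tilde Z)}=e^{-aK(y)},\qquad y\in\mathbb R.\tag{3.3}$$
By Lemma A.1, a number $a\neq0$ therefore lies in $\Gamma(m)$ if and only if $e^{-aK}$ is the Laplace transform of a density in $\mathcal P$. Moreover, (3.3) determines the law of $\tilde Z$, and hence $\tilde w$.

(i) Every agent with glide path $1$ has exponent $0$, since $m-1$ has the sign of the exponent. By (3.2), $K=0$. For an agent $(0,\tilde w)$, the identity $\tilde K=0$ means that $\tilde h'(0)=0$.

(ii) By (3.1) and analyticity, $K(y)=(1/m-1)y^2/2$. So (3.3) says that $\tilde Z$ is centred normal with variance $(1-1/m)/a$.

(iii) If $\gamma=0$, then $m\equiv1$, so $\gamma\neq0$. Suppose that $h$ has no zeros. By Hadamard's factorization theorem, $h$ is then the exponential of a polynomial of degree at most $2$. Since $K'(0)=0$, the ratio $K'(y)/y$ is constant. So $m$ is constant, which is a contradiction.

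Formula (2.1) continues $K'$ to a meromorphic function on $\mathbb C$. By Proposition 3.2, this function depends only on $m$. Its poles are the points $-\zeta/\gamma$ with $h(\zeta)=0$. If $\zeta$ has multiplicity $l$, then
$$\operatorname{Res}\big(K',-\zeta/\gamma\big)=-\,l/\gamma .\tag{3.4}$$
The residues of $K'$ thus generate the additive group $\gamma_*^{-1}\mathbb Z$, and $\gamma_*$ has the sign of $m-1$. Hence $\gamma_*$ depends only on $m$. Applying this to another agent $(a,\tilde w)$ with glide path $m$ gives $a=\tilde q\gamma_*\in\gamma_*\mathbb N$.

The class $\mathcal P$ is closed under convolution, so the criterion shows that $\Gamma(m)$ is closed under addition. The transform attached to $w^{[k]}$ is $h(z/k)^k$, so $(k\gamma,w^{[k]})$ satisfies (3.3).

(iv) If $m$ were constant, (i) and (ii) would give $w=w_\lambda$, whose transform has no zeros. Now apply (iii) with $q=1$. ∎

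The hypothesis of (iv) is the typical case, in the following sense.

**Proposition 3.4.** Suppose that $w$ is not the identity. For all but countably many $\delta\in(0,1)$, the transform attached to $(1-\delta)w(p)+\delta p$ has zeros, and all of them are simple.

*Proof.* The entire function $g(z)=h(z)e^{-z^2/2}$ is not constant. The transform in question is $e^{z^2/2}[(1-\delta)g(z)+\delta]$. It vanishes exactly where $g=-\delta/(1-\delta)$. By Picard's theorem, $g$ omits at most one value. It has at most countably many critical values. ∎

**Example 3.5.** Let $\gamma<0$ and $w=\frac12(w_{\lambda_1}+w_{\lambda_2})$, with $\Delta=\lambda_2^2-\lambda_1^2>0$. Then
$$h(z)=\tfrac12e^{\lambda_1^2z^2/2}\big(1+e^{\Delta z^2/2}\big),$$
whose zeros are simple. By (2.2),
$$\frac1{m(t)}=1+|\gamma|\lambda_1^2+\frac{|\gamma|\Delta}{1+\exp\big(-\gamma^2\Delta\,v(t)^2/2\big)} .$$
So $1/m$ is a logistic function of the observable $v^2$, with amplitude $|\gamma|\Delta$ and rate $\gamma^2\Delta/2$. The ratio of these two numbers gives $\gamma_*=\gamma$. By Theorem 3.3(iv), the agents with this glide path are $(k\gamma,w^{[k]})$, where
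$$w^{[k]}=2^{-k}\sum_{i=0}^k\binom ki\,w_{\lambda_{k,i}},\qquad\lambda_{k,i}^2=\frac{k\lambda_1^2+i\Delta}{k^2}.$$

### 3.2 Inverse-S Shaped Weighting Functions

We call $w$ *inverse-S shaped* if, for some $p_0\in(0,1)$, it is strictly concave on $[0,p_0]$ and strictly convex on $[p_0,1]$. Let $\Gamma_{\rm IS}(m)$ be the set of exponents of the agents who have glide path $m$ and an inverse-S shaped weighting function.

The next lemma is an instance of the cut criterion of Karlin and Novikoff (1963).

**Lemma 3.6.** If $w$ is inverse-S shaped and $h'(0)=0$, then $h''(0)>1$ and $h(y)\ge e^{y^2/2}$ for all real $y$.

*Proof.* Put $D(p)=w(p)-p$. Then $D\not\equiv0$ and $\int D(\Phi(x))\,dx=-\mathbb EZ=0$, so $D$ takes both signs. The set $\{D'<0\}$ is an interval, and $D(0)=D(1)=0$. Hence there is $x_1\in\mathbb R$ such that $D\circ\Phi\ge0$ to the left of $x_1$ and $D\circ\Phi\le0$ to the right.

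Let $\psi(x)=x^2$, or $\psi(x)=e^{yx}$ with $y\ne0$. Integration by parts gives
$$\mathbb E\psi(Z)-\int\psi\phi\,dx=\int\big(\psi'(x_1)-\psi'(x)\big)D(\Phi(x))\,dx>0 .\qquad∎$$

Suppose that $h'(0)=0$. The mean of $k$ copies of $Z$ has variance $h''(0)/k$, so $w^{[k]}$ is not inverse-S shaped when $k$ is large. One might expect the shape to be lost once and for all as $k$ grows. In fact it can be lost and regained in any finite pattern.

**Proposition 3.7.** For every non-empty finite set $I\subset\mathbb N$, there is a weighting function $w$ with the following properties:

**(a)** $w^{[k]}$ is inverse-S shaped if and only if $k\in I$;

**(b)** $h$ has a simple zero;

**(c)** $h(z)=\int e^{sz^2/2}\,\nu(ds)$ for a probability measure $\nu$ on a bounded interval $(0,R]$.

The proof is in Appendix B. It leads to the following classification.

**Theorem 3.8.**

**(i)** For every non-constant glide path $m$, the set $\Gamma_{\rm IS}(m)$ is finite. More precisely,
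$$\Gamma_{\rm IS}(m)\subseteq\Big\{a\in\gamma_*\mathbb N:\ |a|<\lim_{t\uparrow T}\Big|\frac1{m(t)}-1\Big|\Big\}.$$

**(ii)** A non-empty set $F\subset(-\infty,0)$ equals $\Gamma_{\rm IS}(m)$ for some non-constant glide path $m$ if and only if $F$ is finite and all ratios of its elements are rational.

**(iii)** Let $F\subset(0,\infty)$ be non-empty and finite, with rational ratios. For every sufficiently small $b>0$, there is a non-constant glide path $m$ with $\Gamma_{\rm IS}(m)=bF$.

**(iv)** Let $m$ be the glide path of $(\gamma,w)$, where $\gamma\neq0$ and $w$ is inverse-S shaped. If $h$ has a simple zero and $h''(0)\le2$, then no other inverse-S agent has glide path $m$.

*Proof.* (i) By (3.1), $1/m(t)-1\to K''(0)$ as $t\uparrow T$. An inverse-S agent $(a,\tilde w)$ with glide path $m$ satisfies
$$|K''(0)|=|a|\,\tilde h''(0)>|a|$$
by Lemma 3.6. Combine this with Theorem 3.3(iii).

(ii) Necessity follows from (i). Conversely, write $F=\gamma I$ with $\gamma<0$ and $I\subset\mathbb N$ finite, and take $w$ from Proposition 3.7. By property (c), $h'(0)=0$, so $(\gamma,w)$ has a glide path $m$. By property (b) and Theorem 3.3(iv), $m$ is not constant, and the agents with this glide path are $(k\gamma,w^{[k]})$, $k\in\mathbb N$. Property (a) now gives $\Gamma_{\rm IS}(m)=\gamma I$.

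(iii) Write $F=\gamma_0I$ with $\gamma_0>0$. Take $w$ and $R$ from Proposition 3.7, and put $\gamma=b\gamma_0$. Property (c) gives $1+K'(y)/y\ge1-\gamma R$ for $y>0$. If $\gamma R<1$, then $(\gamma,w)$ has a glide path by Proposition 2.3(ii). The argument for (ii) then applies.

(iv) Here $\gamma_*=\gamma$ and $|K''(0)|\le2|\gamma|$. So (i) leaves only the exponent $\gamma$, and this exponent determines $w$. ∎

In Example 3.5, the choice $(\lambda_1^2,\lambda_2^2)=(1,2)$ gives $\Gamma_{\rm IS}(m)=\{\gamma\}$. The choice $(2,4)$ gives $\Gamma_{\rm IS}(m)=\{\gamma,2\gamma\}$. With $\gamma=-2$, the second choice yields two inverse-S agents, with relative risk aversions $3$ and $5$, who have the same equilibrium in every market of Section 2.1.

### 3.3 Approximate Observations

Theorem 3.3 rests on analytic continuation, so its conclusion might be expected to disappear under small errors in $m$. We show that it does not.

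For any positive $m\in L^2(0,T)$, formula (3.2) defines a strictly decreasing function $v$ and a continuous function $K$ on $[0,v(0)]$.

**Lemma 3.9.** Let $m\in L^2(0,T)$ be positive, and let $m_j$ be the glide path of $(\gamma_j,w_j)$. If $m_j\to m$ in $L^2(t_0,T)$ for some $t_0\in[0,T)$, then $K_j\to K$ pointwise on $(0,v(t_0))$.

*Proof.* By (3.2), $v_j\to v$ and $K_j\circ v_j\to K\circ v$ uniformly on $[t_0,T]$. Fix $y\in(0,v(t_0))$. For large $j$, there is $t_j\in[t_0,T]$ with $v_j(t_j)=y$. Then $v(t_j)\to y$, and $K_j(y)=K(v(t_j))+o(1)\to K(y)$. ∎

In the next theorem, the constants in Assumption 2.1 may depend on $j$.

**Theorem 3.10.** Let $m$ be the glide path of $(\gamma,w)$, and suppose that it is not constant. Let $m_j$ be the glide path of $(\gamma_j,w_j)$, with $m_j\to m$ in $L^2(t_0,T)$ for some $t_0\in[0,T)$.

**(i)** Every finite limit point of $(\gamma_j)$ lies in $\gamma_*\mathbb N$.

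**(ii)** If $\gamma_j\to a$ and $(a,\tilde w)$ has glide path $m$, then $w_j\to\tilde w$ uniformly.

**(iii)** If every $w_j$ is inverse-S shaped, then $\limsup_j|\gamma_j|\le|\gamma|\,h''(0)$. If in addition $h$ has a simple zero and $h''(0)<2$, then $\gamma_j\to\gamma$ and $w_j\to w$ uniformly.

*Proof.* By Lemma 3.9, $K_j\to K$ on $(0,v(t_0))$. In particular, $\gamma_j$ has the sign of $\gamma$ for large $j$. The function $e^{-\gamma_jK_j}$ is the Laplace transform of the law of $-\gamma_jZ_j$, where $Z_j$ has distribution function $w_j\circ\Phi$.

(i) Pass to a subsequence with $\gamma_j\to a$. Lemma A.2 gives $a\in\gamma_*\mathbb N\cup\{0\}$. Suppose that $a=0$. Then we can choose $k_j\in\mathbb N$ with $k_j\gamma_j\to\gamma_*/2$. The functions $e^{-k_j\gamma_jK_j}$ are again Laplace transforms of probability measures. They converge to $e^{-\gamma_*K/2}$ on $(0,v(t_0))$, which contradicts Lemma A.2.

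(ii) By Lemma A.2 and (3.3), $-\gamma_jZ_j\to-a\tilde Z$ in law. Since $a\neq0$, we get $Z_j\to\tilde Z$ in law. The limit has a continuous distribution function, so $w_j\circ\Phi\to\tilde w\circ\Phi$ uniformly.

(iii) Lemma 3.6 gives $|K_j(y)|\ge|\gamma_j|y^2/2$. Hence $\limsup_j|\gamma_j|\le2|K(y)|/y^2$ for small $y>0$. Letting $y\downarrow0$ proves the bound. Under the additional hypotheses, $\gamma_*=\gamma$ and the bound is smaller than $2|\gamma|$. Now apply (i) and (ii). ∎

We next determine which observations the model can fit up to an arbitrarily small error.

**Theorem 3.11.** Let $m:[0,T]\to(0,1)$ be continuous. Then $m$ is a limit of glide paths in $L^2(0,T)$ if and only if
$$t\longmapsto\Big(\frac1{m(t)}-1\Big)\Big(\int_t^Tm^2\,ds\Big)^{1/2}\quad\text{is non-increasing.}\tag{3.5}$$

*Proof.* Define $v$ and $K$ by (3.2). Then $g=K'$ satisfies $g(v)=v(1/m-1)$. So (3.5) says that $K$ is convex on $[0,v(0)]$.

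*Necessity.* Let glide paths $m_j$ converge to $m$. By Lemma 3.9, $K_j\to K>0$ on $(0,v(0))$. For large $j$, we therefore have $\gamma_j<0$, and $K_j$ is convex. Hence $K$ is convex.

*Sufficiency.* Let $f$ be continuous on $[0,\infty)$, with $0\le f(y)\le Cy$. Define
$$G_f(y)=2\int_0^y\frac{(u+f(u))^2}{u}\,du,\qquad v_f(t)=G_f^{-1}\big(\theta^2(T-t)\big),\qquad m_f=\frac{v_f}{v_f+f(v_f)} .$$
If $f$ is the function $K'$ of an agent with $\gamma<0$ and $h'(0)=0$, then $m_f$ is her glide path, by (3.1).

Suppose that $f_j\to f$ locally uniformly, with a common constant $C$. Then $G_{f_j}\to G_f$ pointwise by dominated convergence. Hence $v_{f_j}\to v_f$ and $m_{f_j}\to m_f$ on $[0,T)$. Since $0<m_{f_j}\le1$, the last convergence also holds in $L^2$. We use this continuity twice.

First, extend $g$ to be constant on $[v(0),\infty)$ and odd on $\mathbb R$. It is bounded, continuous and non-decreasing. It satisfies $0\le g(y)\le Cy$ for $y\ge0$, where $C=\max(1/m-1)$. Since $(G_g\circ v)'=-\theta^2$, we have $m_g=m$. Let $\phi_j$ be the $N(0,1/j)$ density, and put
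$$g_j(y)=(g*\phi_j)(y)+y/j .$$
Then $g_j$ is smooth and odd, $g_j\to g$ locally uniformly, and $1/j\le g_j'\le C_j$ for some $C_j<\infty$. For $y\ge0$,
$$(g*\phi_j)(y)=\int_0^\infty g(u)\,[\phi_j(y-u)-\phi_j(y+u)]\,du\in[0,Cy].$$
Thus $m_{g_j}\to m$, and it suffices to approximate $m_{g_j}$ for fixed $j$.

Second, put $\Lambda(x)=\int_0^xg_j^{-1}(u)\,du$. This function is even, and $\Lambda''\ge1/C_j$. For $a>0$, the density proportional to $e^{-a\Lambda}$ lies in $\mathcal P$. Consider the agent with exponent $-a$ whose variable $Z$ has this density, and let $K_a$ be her function (2.1).

Fix $y$, and let $Y$ have density proportional to $e^{a(yx-\Lambda(x))}$. Then $K_a'(y)=\mathbb EY$ and $K_a''(y)=a\operatorname{Var}Y$. Since $\Lambda'(g_j(y))=y$, integration by parts gives
$$1=a\,\mathbb E\big[(Y-g_j(y))(\Lambda'(Y)-y)\big]\ge\frac a{C_j}\,\mathbb E\big(Y-g_j(y)\big)^2 .$$
Hence $|K_a'-g_j|\le\sqrt{C_j/a}$ and $0\le K_a''\le C_j$. Also $K_a'(0)=0$, so $0\le K_a'(y)\le C_jy$ for $y\geq0$. The glide paths of these agents therefore converge to $m_{g_j}$ as $a\to\infty$. ∎

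**Remark 3.12.** For continuously differentiable $m$, condition (3.5) limits the speed at which risk is reduced:
$$-m'(t)\le\frac{m(t)^3\,(1-m(t))}{2\int_t^Tm^2\,ds},\qquad t<T.$$
Consider the linear rule $m(t)=m_0+b(T-t)$ with $m_0,b>0$. It satisfies this inequality if $m(0)\le1/3$, but it is never itself a glide path. Otherwise the meromorphic function $M(z)=z/(z+K'(z))$ would satisfy
$$M(z)^3=m_0^3+3bz^2/\theta^2 ,$$
which is impossible because the right-hand side has simple zeros.

## 4 Time-Dependent Probability Weighting Functions

When the weighting may change with time, one equilibrium can fit a whole half-line of exponents.

**Proposition 4.1.** Let $m:[0,T)\to(0,1)$ be continuous. For every $\gamma<0$, the strategy $m\pi^\circ$ is a DSES of some time-dependent agent with exponent $\gamma$.

*Proof.* Take $w(t,\cdot)=w_{\lambda(t)}$ with $\lambda(t)^2=(1-1/m(t))/\gamma$. Then $K_t'(y)=(1/m(t)-1)y$, and (2.2) holds. ∎

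The multiplicity of equilibria found by WXZ brings the restriction on $\gamma$ back. We work under their Assumptions 4.7(i) and 4.10(i).

**Assumption 4.2.** The functions $h(t,x)$ and $h_x(t,x)$ are continuous on $[0,T)\times[0,\infty)$, and $h_x(t,0)>0$ for all $t\in[0,T)$.

The last condition is first-order aversion to small normal risks. For $\gamma<0$, Theorem 4.9 of WXZ provides a non-zero DSES if, in addition,
$$\limsup_{t\uparrow T}\frac{h_x(t,0)}{\theta\sqrt{T-t}}<1\qquad\text{and}\qquad\limsup_{t\uparrow T,\ x\downarrow0}h_{xx}(t,x)<\infty .$$
The next lemma follows their method of solving the ODE forward in time.

**Lemma 4.3.** Let $\gamma<0$, and suppose that Assumption 4.2 holds. Every non-zero DSES satisfies $0<v\le\theta\sqrt T$ on $[0,T)$. Two different DSESes have different values of $v(t)$ at every $t<T$. If there is one non-zero DSES, there is a continuum of them.

*Proof.* Put
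$$F(t,y)=\frac{\theta^2y}{2\,(y+K_t'(y))^2},$$
and fix $t_1<T$. On $[0,t_1]\times[0,\infty)$ we have $K_t'(y)\ge\min_{s\le t_1}h_x(s,0)>0$. So $F$ is continuous there, and $0\le F(t,y)\le Cy$.

For $x\ge0$ we have $h(t,x)\ge1$. Hence $0\le K_t''(y)\le|\gamma|\,h_{xx}(t,|\gamma|y)$. Moreover, the inequality $u^2\le e^u+e^{-u}$ gives
$$h_{xx}(t,x)\le\delta^{-2}\,[h(t,x-\delta)+h(t,x+\delta)],\qquad0<\delta<x .$$
Thus $F(t,\cdot)$ is locally Lipschitz on $(0,\infty)$, uniformly in $t\le t_1$.

It follows that solutions of $v'=-F(t,v)$ with $v(0)>0$ exist and stay positive on $[0,T)$, and that different solutions never meet there. By Proposition 2.3(i), the non-zero DSESes correspond through (2.2) to the positive solutions with $v(T-)=0$. For these, $m<1$, and so $v\le\theta\sqrt T$. If one positive solution tends to $0$ at $T$, so does every positive solution that starts below it. ∎

We say that a weighting function is of *probit form* if it equals $\Phi((\Phi^{-1}(p)-\beta)/\lambda)$ for some $\beta\in\mathbb R$ and $\lambda>0$. Equivalently, $Z\sim N(\beta,\lambda^2)$. This is the family in Example 3.6 of WXZ.

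**Theorem 4.4.** Let $(\gamma,w)$ be a time-dependent agent with $\gamma<0$ who satisfies Assumption 4.2 and has a non-zero DSES. Let $\Gamma$ be the set of exponents of the time-dependent agents who share infinitely many DSESes with her.

**(i)** Each such agent has exactly the same DSESes as $(\gamma,w)$, and her weighting function is determined by her exponent.

**(ii)** If $w(t,\cdot)$ is of probit form for every $t$, then $\Gamma=(-\infty,0)$.

**(iii)** Otherwise some $h(t,\cdot)$ has zeros, and
$$\gamma\mathbb N\subseteq\Gamma\subseteq(\gamma/q)\,\mathbb N ,$$
where $q$ is the greatest common divisor of the multiplicities of all zeros of all the functions $h(t,\cdot)$. In particular, one simple zero at one date gives $\Gamma=\gamma\mathbb N$.

*Proof.* (i) Let $(a,\tilde w)$ be such an agent, and fix $t<T$. By (2.2), $K_t'(v(t))=\tilde K_t'(v(t))$ for every common non-zero DSES. By Lemma 4.3, these values $v(t)$ form an infinite bounded set. Both functions are real-analytic on $\mathbb R$, so $\tilde K_t=K_t$.

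Proposition 2.3(i) now shows that the two agents have the same DSESes. Since $K_t''>0$, we have $a<0$. The identity $\tilde h(t,-ay)=e^{-aK_t(y)}$ determines $\tilde w(t,\cdot)$.

Conversely, an agent with $\tilde K_t=K_t$ for all $t$ shares all the DSESes of $(\gamma,w)$. There are infinitely many of them by Lemma 4.3, so her exponent lies in $\Gamma$.

(ii) If $Z\sim N(\beta(t),\lambda(t)^2)$ at time $t$, then $K_t(y)=\beta(t)y-\gamma\lambda(t)^2y^2/2$. For any $a<0$, the exponent $a$ and the law $N(\beta(t),\gamma\lambda(t)^2/a)$ give the same $K_t$.

(iii) If $h(t,\cdot)$ has no zeros, Hadamard's theorem shows that $w(t,\cdot)$ is of probit form. So zeros exist at some date. The agent with exponent $k\gamma$ and weighting $w(t,\cdot)^{[k]}$ has the same functions $K_t$, which proves the first inclusion.

Let $a\in\Gamma$. Apply (3.4) to both agents at each date. This shows that $la/\gamma\in\mathbb N$ for every multiplicity $l$ of a zero of any $h(t,\cdot)$. The number $q$ is an integer combination of finitely many such $l$, and $a/\gamma>0$. Hence $qa/\gamma\in\mathbb N$. ∎

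## 5 Concluding Remarks

With time-invariant weighting, utility curvature and probability weighting can be traded against each other continuously only when the equilibrium portfolio is constant. Any variation over time, however small, restricts the exponent to a discrete set. Requiring an inverse-S shape makes this set finite, and for negative exponents Theorem 3.8 lists all the non-empty sets that can occur. The probit family, which supplies the closed-form examples of WXZ, is exceptional: within it, the equilibria do not restrict the size of a non-zero exponent.

For positive exponents, we have described the inverse-S identified sets only up to a scale factor. All the results assume CRRA utility and known market coefficients, and they concern deterministic strict equilibria.

## Appendix A Laplace Transforms

Let $\mathcal P$ be the set of continuous probability densities $f$ on $\mathbb R$ that vanish identically on no open interval and satisfy $f(x)\le Ce^{-\beta x^2}$ for some $C,\beta>0$. The Laplace transform of a measure $\nu$ is $\int e^{zx}\nu(dx)$.

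**Lemma A.1.** A function $w$ with $w(0)=0$ and $w(1)=1$ satisfies Assumption 2.1 if and only if $w\circ\Phi$ is the distribution function of a density in $\mathcal P$. The class $\mathcal P$ is closed under convolution and under multiplication of the random variable by a non-zero constant. The Laplace transform of a density in $\mathcal P$ is entire and of order at most $2$.

*Proof.* The density is $f=(w'\circ\Phi)\,\phi$. Its continuity corresponds to that of $w'$. It vanishes on no open interval exactly when $w$ is strictly increasing.

Since $\Phi(-|x|)\ge\phi(|x|+1)$, the growth condition in Assumption 2.1 gives
$$f(x)\le C'\exp\big(|\alpha|(|x|+1)^2/2-x^2/2\big).$$
This is a Gaussian bound because $|\alpha|<1$.

Conversely, let $f(x)\le Ce^{-\beta x^2}$, where we may take $\beta<1/2$. Since $\Phi(-|x|)\le e^{-x^2/2}$, we get $w'(\Phi(x))\le C'\,\Phi(-|x|)^{2\beta-1}$. This is the growth condition with $\alpha=2\beta-1$.

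A convolution of two densities in $\mathcal P$ is continuous and has a Gaussian bound. It is strictly positive, because each factor is positive on a dense open set. Closure under scaling is clear. Finally,
$$\Big|\int e^{zx}f(x)\,dx\Big|\le C''e^{|z|^2/(4\beta)} .\qquad∎$$

The first step of the next proof is a version of the continuity theorem of Mukherjea, Rao and Suen (2006).

**Lemma A.2.** Let $K$ and $\gamma_*$ belong to a non-constant glide path, and let $a\in\mathbb R$. Suppose that the Laplace transforms $L_j$ of probability measures $\nu_j$ converge to $e^{-aK}$ on an interval $(0,y_0)$. Then $\nu_j$ converges weakly to a probability measure whose Laplace transform is $e^{-aK}$ on $\mathbb R$. Moreover, $a\in\gamma_*\mathbb N\cup\{0\}$.

*Proof.* Let $\nu$ be a vague limit of a subsequence, and let $L$ be its Laplace transform. For $0<y<y'<y_0$,
$$\int_{|x|>M}e^{yx}\nu_j(dx)\le e^{-yM}+e^{-(y'-y)M}L_j(y') .$$
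Hence $L=e^{-aK}$ on $(0,y_0)$. Letting $y\downarrow0$ gives $\nu(\mathbb R)=1$.

A finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point of that transform. This is Theorem 5b in Chapter II of Widder (1941), applied to each half-line. In the interior of its interval of convergence, $L$ equals $e^{-aK}$, which is real-analytic on all of $\mathbb R$. So the interval is $\mathbb R$, and $L$ is entire. This determines $\nu$, so the whole sequence converges weakly.

Let $(\gamma,w)$ be an agent with the given glide path. The identity $L'/L=-aK'$ holds between meromorphic functions on $\mathbb C$. The residues of $L'/L$ are non-negative integers. By (3.4), $la/\gamma$ is a non-negative integer for every multiplicity $l$ of a zero of $h$. Hence $qa/\gamma=a/\gamma_*$ is a non-negative integer. ∎

## Appendix B Proof of Proposition 3.7

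### B.1 A Criterion for the Inverse-S Shape

For a probability measure $\nu$ on $(0,\infty)$ with $\int s^{-3/2}\nu(ds)<\infty$, define
$$\varphi_\nu(u)=\int e^{-su^2/2}\,\nu(ds),\qquad D_k(\nu)=\int_0^\infty(1-u^2)\,\varphi_\nu(u/k)^k\,du .$$
If $\nu$ is carried by a bounded interval, the normal mixture $\int N(0,s)\,\nu(ds)$ has a density in $\mathcal P$. It therefore defines a weighting function $w_\nu$, whose transform is $h(z)=\int e^{sz^2/2}\nu(ds)$.

**Lemma B.1.** Let $\nu$ be as above, carried by a bounded interval and not a point mass. Then $w_\nu^{[k]}$ is inverse-S shaped if $D_k(\nu)>0$, and it is not inverse-S shaped if $D_k(\nu)<0$.

*Proof.* Let $V=(S_1+\dots+S_k)/k^2$, where the $S_i$ are independent with law $\nu$. The mean of $k$ copies of $Z$ is a centred normal mixture with random variance $V$. Dividing its density by $\phi$ gives
$$\big(w_\nu^{[k]}\big)'(\Phi(x))=\Psi(x^2/2),\qquad\Psi(y)=\mathbb E\big[V^{-1/2}e^{(1-1/V)y}\big].$$
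The function $\Psi$ is strictly convex on $[0,\infty)$, and $\Psi'(0)=\mathbb E[V^{-1/2}-V^{-3/2}]$.

We have $\mathbb Ee^{-Vu^2/2}=\varphi_\nu(u/k)^k$ and
$$\int_0^\infty(1-u^2)e^{-Vu^2/2}\,du=\sqrt{\pi/2}\,\big(V^{-1/2}-V^{-3/2}\big).$$
By Fubini's theorem, $D_k(\nu)=\sqrt{\pi/2}\;\Psi'(0)$.

If this number is positive, $\Psi$ is strictly increasing. Then $w_\nu^{[k]}$ is inverse-S shaped with $p_0=1/2$. If it is negative, the derivative of $w_\nu^{[k]}$ has a strict local maximum at $1/2$, which rules out that shape. ∎

From now on, let $c=\sqrt2$. The next lemma handles all large $k$ at once.

**Lemma B.2.** For $c_2\in(0,c)$ and $u_0>0$, there is $k_0$ with the following property. If $-\varphi_\nu'/\varphi_\nu\le c_2$ on $(0,u_0]$, then $D_k(\nu)<0$ for all $k\ge k_0$.

*Proof.* We have $\int_0^\infty(1-u^2)e^{-c_2u}du=(c_2^2-2)/c_2^3<0$. Choose $M>1$ such that the integral over $[0,M]$ is negative, and let $k\ge M/u_0$.

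The function $\rho(u)=e^{c_2u}\varphi_\nu(u/k)^k$ is positive and non-decreasing on $[0,M]$. Hence $(1-u^2)\rho(u)\le(1-u^2)\rho(1)$ there. The integrand of $D_k(\nu)$ is negative beyond $M$, so
$$D_k(\nu)\le\rho(1)\int_0^M(1-u^2)e^{-c_2u}\,du<0 .\qquad∎$$

### B.2 Perturbation of a Cauchy Law

The Cauchy law with characteristic function $e^{-c|u|}$ is a normal mixture. Its mixing measure satisfies $\varphi_\nu(u/k)^k=e^{-cu}$ for $u\ge0$, and hence $D_k=1/c-2/c^3=0$ for every $k$. We move these numbers off zero in prescribed directions.

**Lemma B.3.** Let $I\subset\mathbb N$ be non-empty and finite. There is a probability measure $\nu_0$ on $(0,\infty)$, with a positive density and with $\int s^{-3/2}\nu_0(ds)<\infty$, such that
$$D_k(\nu_0)>0\ \ (k\in I),\qquad D_k(\nu_0)<0\ \ (k\notin I),\qquad\lim_{u\downarrow0}\Big(-\frac{\varphi_{\nu_0}'(u)}{\varphi_{\nu_0}(u)}\Big)<c .$$

*Proof.* *Step 1: a polynomial with the required signs.* The polynomial $\prod_{i\in I}(y-1/i)^2$ has a positive minimum $2\eta$ on the compact set $\{0\}\cup\{1/k:k\notin I\}$. Put $N=2|I|$ and
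$$Q(y)=\prod_{i\in I}(y-1/i)^2-\eta=\sum_{j=0}^NQ_jy^j .$$
Then $Q(1/k)=-\eta$ for $k\in I$, and $Q(1/k)\ge\eta$ for $k\notin I$. Also $Q_0>0$ and $Q_N=1$.

For $j\ge0$, let
$$b_j=\int_0^\infty(u^2-1)u^{j+1}e^{-cu}\,du=\frac{(j+1)!}{c^{\,j+2}}\Big(\frac{(j+2)(j+3)}2-1\Big)>0 .$$
Define $P(u)=\sum_{j=0}^N(Q_j/b_j)u^j$. Its constant and leading coefficients are positive, and
$$\int_0^\infty(1-u^2)\,u\,P(u/k)\,e^{-cu}\,du=-Q(1/k).\tag{B.1}$$

*Step 2: the mixing measure.* The Laplace transform of a Brownian first-passage time gives
$$\int_0^\infty(2\pi s^3)^{-1/2}e^{-b^2/(2s)}e^{-su^2/2}\,ds=\frac{e^{-bu}}b,\qquad b>0,\ u\ge0 .$$
Apply the operator $-b^{-1}\partial_b$ to this identity $j$ times, set $b=c$, and multiply by $c$. With $\ell(s)=\pi^{-1/2}s^{-3/2}e^{-1/s}$, we obtain
$$\int_0^\infty s^{-j}e^{-su^2/2}\ell(s)\,ds=e^{-cu}A_j(u).$$
Here $A_j$ is a polynomial of degree $j$ with leading coefficient $c^{-j}$, and $A_0=1$.

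Write $uP(u)=\sum_{j=0}^{N+1}B_jA_j(u)$, and put $B(y)=\sum_jB_jy^j$. Since $B_{N+1}>0$, the polynomial $B$ is bounded below on $[0,\infty)$. So, for small $\varepsilon>0$, the measure
$$\nu_0(ds)=\big(1+\varepsilon B(1/s)\big)\,\ell(s)\,ds$$
has a positive density. All its negative moments are finite, and
$$\varphi_{\nu_0}(u)=e^{-cu}\big(1+\varepsilon uP(u)\big),\qquad u\ge0 .$$
Taking $u=0$ shows that $\nu_0$ is a probability measure. The limit in the statement equals $c-\varepsilon P(0)<c$.

*Step 3: an expansion that is uniform in $k$.* Take $\varepsilon$ so small that $1+\varepsilon u|P(u)|\le e^{cu/2}$ for all $u\ge0$. Apply the inequality
$$|(1+x)^k-1-kx|\le\tfrac12k^2x^2(1+|x|)^k$$
with $x=\varepsilon(u/k)P(u/k)$. It gives
$$\Big|\varphi_{\nu_0}(u/k)^k-e^{-cu}\big(1+\varepsilon uP(u/k)\big)\Big|\le\tfrac12\varepsilon^2u^2P(u/k)^2e^{-cu/2}.$$
For all $k\ge1$ we have $|P(u/k)|\le\sum_j|Q_j/b_j|\,u^j$. Integrate against $1-u^2$, and use (B.1) together with $\int_0^\infty(1-u^2)e^{-cu}du=0$. This yields
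$$\sup_{k\ge1}\big|D_k(\nu_0)+\varepsilon Q(1/k)\big|\le C\varepsilon^2 ,$$
where $C$ depends only on $I$. For $\varepsilon<\eta/C$, every $D_k(\nu_0)$ has the required sign. ∎

### B.3 Truncation

The measure $\nu_0$ has a heavy tail, so its normal mixture is not in $\mathcal P$. We now truncate it without changing the sign of any $D_k$.

*Proof of Proposition 3.7.* Take $\nu_0$ from Lemma B.3. Choose $0<c_1<c_2<c$ and $u_0>0$ such that $-\varphi_{\nu_0}'/\varphi_{\nu_0}\le c_1$ on $(0,u_0]$. Take $k_0>\max I$ as in Lemma B.2.

For $R\ge1$, let $\nu_R$ be $\nu_0$ conditioned on $(0,R]$. For any $\nu$ and $u>0$,
$$-\frac{\varphi_\nu'(u)}{\varphi_\nu(u)}=u\,\frac{\int s\,e^{-su^2/2}\nu(ds)}{\int e^{-su^2/2}\nu(ds)} .$$
The fraction is a weighted mean of $s$, and conditioning on $s\le R$ can only lower it. Hence $-\varphi_{\nu_R}'/\varphi_{\nu_R}\le c_1$ on $(0,u_0]$ for every $R$.

As $R\to\infty$, we have $\varphi_{\nu_R}\to\varphi_{\nu_0}$ pointwise, and $\varphi_{\nu_R}\le2\varphi_{\nu_0}$ for large $R$. So $D_k(\nu_R)\to D_k(\nu_0)$ for each $k$, by dominated convergence. Fix $R$ such that $D_k(\nu_R)$ and $D_k(\nu_0)$ have the same sign for all $k<k_0$.

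Now let $\nu$ be the mixture of $\nu_R$, with weight $1-\delta$, and the point mass at $1$, with weight $\delta$. As $\delta\downarrow0$, the functions $\varphi_\nu$ and $\varphi_\nu'$ converge to $\varphi_{\nu_R}$ and $\varphi_{\nu_R}'$ uniformly on $[0,u_0]$. Also $D_k(\nu)\to D_k(\nu_R)$ for each $k$. For all small $\delta$, the signs for $k<k_0$ are therefore unchanged, and $-\varphi_\nu'/\varphi_\nu\le c_2$ on $(0,u_0]$.

Together with Lemma B.2, this gives $D_k(\nu)>0$ for $k\in I$ and $D_k(\nu)<0$ for all other $k$. By Lemma B.1, $w=w_\nu$ has property (a). Property (c) holds by construction.

Finally, $w_\nu(p)=(1-\delta)w_{\nu_R}(p)+\delta p$. The function $w_{\nu_R}$ is not the identity, because $w_{\nu_R}^{[k]}$ is inverse-S shaped for $k\in I$. By Proposition 3.4, we can choose an arbitrarily small $\delta$ for which (b) holds as well. ∎
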